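# A Short Proof of Convergence for Wasserstein Distance Minimization over Mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li, Zhang and Farnia (2024) proved that randomly initialized gradient descent on the 1-Wasserstein distance recovers, with high probability, every center of a well-separated mixture. We give a shorter, self-contained proof of their theorem. One pointwise inequality evaluates the Wasserstein distance on a product of ellipsoids that the iterates never leave. This removes the need to analyze an optimal coupling or to track a matching gap along the trajectory. The probability estimate reduces to two elementary substitutions. The hypotheses and conclusions are unchanged, and the constant in the failure probability becomes polynomial in the dimension and the number of modes.

## 1 INTRODUCTION

With an ideal discriminator, a generative adversarial network (GAN) (Goodfellow et al., 2014) trains its generator by minimizing a divergence from the data distribution. For Wasserstein GANs (Arjovsky et al., 2017), this divergence is the 1-Wasserstein distance. Since the objective is nonconvex in the generator's parameters, it is not clear that a first-order method will find every mode of the data.

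The main theorem of Li et al. (2024) gives such a guarantee for mixtures of $n$ translates of a compactly supported density. Their proof first determines the structure of an optimal coupling, using a Birkhoff–von Neumann decomposition and the construction of a competing coupling. It then shows that the gap between the two best matchings of the centers stays large at every iteration. Finally, it bounds the probability of a small initial gap through a sequence of density computations on spheres and balls.

In this work, we start from the observation that the data and the model are functions of the same kind of latent variable: a uniform label together with a random offset. Any bounded function of this variable has the same mean on both sides of every coupling. With the right function, the triangle and Cauchy–Schwarz inequalities determine the Wasserstein distance exactly. Our contributions are:

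- A single inequality that evaluates the objective on an open set containing the whole trajectory.
- A short volume estimate for the initialization, which also shows where dimension $m\ge3$ is used.
- A resulting proof of the full theorem with constant at most $18m^{3/2}n^4$, in place of the stated $6\cdot 2^{2m-1}\sqrt m\,(n!)^2$.

## 2 RELATED WORK

**Gradient Methods for Divergence Minimization.** The closest work is Li et al. (2024), whose proof is the only earlier one that we know. We keep their plan: a gap in the initial matching problem forces the centers to move along straight lines, and such a gap is likely because a difference of two distances is not concentrated. We also use their tail integral for random centers, but we invoke none of their lemmas. In related settings, Milne et al. (2022) study gradient steps along the transport rays of a Kantorovich potential, and Tyurin (2026) analyzes randomly initialized gradient descent on the reverse Fisher divergence between Gaussian mixtures.

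**Potentials and Cyclical Monotonicity.** Building a potential by minimizing over chains is a classical device of Rockafellar (1966). See Artstein-Avidan et al. (2022) for general costs and for the extensions by Rochet and Rüschendorf. We use the finite version, namely shortest paths in a graph without negative cycles, and add a linear term for the offset.

**Isolation and Anti-concentration.** Separating the best matching from the rest by varying one random input at a time is the idea of the isolation lemma (Mulmuley et al., 1987), which Beier and Vöcking (2006) extended to continuous weights. Differences of Euclidean distances also appear in the smoothed analysis of the 2-opt heuristic (Künnemann et al., 2023). Our substitutions are a form of the classical two-center, or prolate spheroidal, coordinates (Arfken, 1970, Chapter 2). Everything we need from these sources is proved below.

## 3 PRELIMINARIES

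### 3.1 Wasserstein Distance

Let $\|\cdot\|$ be the Euclidean norm and $B_R^m\subset\mathbb R^m$ the closed ball of radius $R$ about the origin. Let $\omega_m$ be the volume of $B_1^m$, with $\omega_0=1$. The 1-Wasserstein distance is

$$W_1(P,Q)=\inf\ \mathbb E\|Y-X\|,$$

where the infimum is over all couplings of $X\sim P$ and $Y\sim Q$. This definition is all that we use from optimal transport.

### 3.2 Mixture Model and Gradient Descent

For a probability density $p$ on $\mathbb R^m$, the data and model densities are

$$P(x)=\frac1n\sum_{i=1}^n p(x-\mu_i),\qquad Q_\nu(x)=\frac1n\sum_{j=1}^n p(x-\nu_j).$$

Given learning rates $\alpha^{(t)}>0$, the parameters $\nu=(\nu_1,\dots,\nu_n)$ evolve by

$$\nu_j^{(t+1)}=\nu_j^{(t)}-\alpha^{(t)}\,\nabla_{\nu_j}W_1(P,Q_\nu)\big|_{\nu=\nu^{(t)}}. \tag{1}$$

## 4 THEORETICAL RESULTS ON WASSERSTEIN DISTANCE MINIMIZATION

The following is Theorem 1 of Li et al. (2024), with an explicit constant.

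**Theorem 1.** *Let $m\ge3$ and $R,r>0$, and let $p$ be supported in $B_r^m$. Let $\mu_1,\dots,\mu_n\in B_R^m$ be distinct, and set*

$$\delta_{\min}=\min_{i\ne k}\|\mu_i-\mu_k\|,\qquad C_{m,n}=88\pi\,\frac{\omega_{m-3}}{\omega_m}\,n^4 .$$

*Draw $\nu_1^{(0)},\dots,\nu_n^{(0)}$ independently and uniformly from $B_R^m$, and suppose that $\alpha^{(t)}\le nr$ for all $t$. With probability at least $1-C_{m,n}r/\delta_{\min}$, every gradient in (1) exists and there is a permutation $\sigma$ such that:*

- *If $\alpha^{(t)}=\alpha$ is constant, then $\|\nu^{(t)}_{\sigma(i)}-\mu_i\|>\alpha/n$ for only finitely many pairs $(i,t)$.*
- *If $\sum_t\alpha^{(t)}=\infty$ and $\alpha^{(t)}\to0$, then $\nu^{(t)}_{\sigma(i)}\to\mu_i$ for every $i$.*

*If the $\mu_i$ are also drawn independently and uniformly from $B_R^m$, the same conclusions hold with probability at least $1-C_{m,n}r/R$.*

*Proof.* The complete argument is in Appendix A.1. □

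The table shows what replaces each part of the original proof.

| Task | Li et al. (2024) | This proof |
|---|---|---|
| Evaluate $W_1$ | Take an optimal coupling, decompose its assignment matrix by Birkhoff–von Neumann, and construct a cheaper coupling | Average inequality (3) over any coupling |
| Keep the formula valid | Re-establish a matching gap at each iterate | Observe that each center stays in a fixed ellipsoid |
| Bound a difference of distances | Differentiate and invert an angular function, bound a density on spheres, integrate over radii, and recenter the ball | Use the two squared distances as coordinates, in which the volume element is constant |

The proof also covers two points left implicit in the original. It shows that translation is optimal within each matched pair of modes. It also shows that, almost surely, no iterate lands exactly on its target, where the objective is not differentiable.

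## 5 CONCLUSION

We derived the convergence theorem of Li et al. (2024) from one pointwise inequality and one volume estimate. The inequality is useful because the two mixtures have the same weights and the same component shape. It would be interesting to find a comparable argument for models that must learn these as well.

## A Proofs

### A.1 Proof of Theorem 1

Write $z_j=\nu_j^{(0)}$, and let $L(\sigma)=\sum_i\|z_{\sigma(i)}-\mu_i\|$ for each permutation $\sigma$. Call the initialization *good* if some $\sigma$ satisfies

$$L(\tau)\ge L(\sigma)+7nr\qquad\text{for all }\tau\ne\sigma. \tag{2}$$

We show that good initializations lead to convergence, and then that they are likely.

**Good initializations converge.** Assume (2), and relabel the model components so that $\sigma=\mathrm{id}$. Define the ellipsoids

$$\mathcal E_j=\big\{v:\ \|v-z_j\|+\|v-\mu_j\|<\|z_j-\mu_j\|+3r\big\}.$$

Each $\mathcal E_j$ is open and convex. It contains $z_j$ and, by the triangle inequality, every point within distance $r$ of $\mu_j$.

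**Lemma 2.** *If $\nu_j\in\mathcal E_j$ for all $j$, then $W_1(P,Q_\nu)=\frac1n\sum_j\|\nu_j-\mu_j\|$.*

*Proof.* Translating the $j$th mode by $\nu_j-\mu_j$ gives the upper bound.

For the lower bound, give each directed edge $i\to j$ with $i\ne j$ the weight

$$w_{ij}=\|z_j-\mu_i\|-\|z_j-\mu_j\|-7r .$$

A simple cycle of length $k$, viewed as a permutation $\tau$, has weight $L(\tau)-L(\mathrm{id})-7kr\ge0$. Deleting cycles therefore never increases the weight of a walk. So the walks ending at $j$, including the empty one, have a least weight $h_j$. Appending an edge shows that $h_j-h_i\le w_{ij}$.

Choose unit vectors $e_j$ with $\langle e_j,\nu_j-\mu_j\rangle=\|\nu_j-\mu_j\|$, and put $\varphi(j,\xi)=h_j+\langle e_j,\xi\rangle$. We claim that for all $i,j$ and all $\xi,\eta\in B_r^m$,

$$\|(\nu_j+\eta)-(\mu_i+\xi)\|\ \ge\ \|\nu_j-\mu_j\|+\varphi(j,\eta)-\varphi(i,\xi). \tag{3}$$

If $i=j$, the right side equals $\langle e_j,(\nu_j+\eta)-(\mu_j+\xi)\rangle$, so (3) is the Cauchy–Schwarz inequality. If $i\neq j$, the left side is at least

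$$\|z_j-\mu_i\|-\|\nu_j-z_j\|-2r\ \ge\ \|\nu_j-\mu_j\|+w_{ij}+2r,$$

because $\nu_j\in\mathcal E_j$. Since $\varphi(j,\eta)-\varphi(i,\xi)\le w_{ij}+2r$, the claim follows.

Now let $(X,Y)$ be any coupling of $P$ and $Q_\nu$. Given $(X,Y)$, draw a label $I=i$ with probability $p(X-\mu_i)/(nP(X))$, and write $X=\mu_I+\xi$. In the same way, write $Y=\nu_J+\eta$. The pairs $(I,\xi)$ and $(J,\eta)$ both have the law $\mathrm{Unif}\{1,\dots,n\}\otimes p$. The two $\varphi$ terms in (3) therefore cancel in expectation, leaving $\mathbb E\|Y-X\|\ge\frac1n\sum_j\|\nu_j-\mu_j\|$. □

Let $\beta_t=\alpha^{(t)}/n\le r$. Discard the null event that some $\|z_j-\mu_i\|$ equals one of the countably many sums $\pm\beta_0\pm\dots\pm\beta_{t-1}$, $t\ge0$, where the empty sum is $0$.

Suppose that $\nu_j^{(t)}\in\mathcal E_j\setminus\{\mu_j\}$ for all $j$, as holds at $t=0$. Since the ellipsoids are open, Lemma 2 shows that the gradient exists and that (1) moves $\nu_j^{(t)}$ a distance $\beta_t$ in the direction of $\mu_j$. The new point lies on the segment $[\nu_j^{(t)},\mu_j]$ or within distance $r$ of $\mu_j$, so it belongs to $\mathcal E_j$. The distance $\rho_t=\|\nu_j^{(t)}-\mu_j\|$ satisfies

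$$\rho_{t+1}=|\rho_t-\beta_t|. \tag{4}$$

Hence $\rho_{t+1}=\pm\rho_0\pm\beta_0\pm\dots\pm\beta_t\neq0$. By induction, all the gradients exist and (4) holds for all $t$.

Suppose that $\sum_t\beta_t=\infty$ and that $\beta_t\le\varepsilon$ from some time on. From that time, $\rho_t$ decreases by $\beta_t$ whenever it exceeds $\varepsilon$, so it eventually enters $[0,\varepsilon]$. By (4), it stays there. Taking $\varepsilon=\alpha/n$ gives the first conclusion of the theorem, and taking every $\varepsilon>0$ gives the second.

**Good initializations are likely.** Put $K_m=8\pi\omega_{m-3}/\omega_m$, so that $C_{m,n}=11K_mn^4$.

**Lemma 3.** *Let $a\ne b$ lie in $B_R^m$, and let $x$ be uniform on $B_R^m$. For every interval $T$ of length $\ell$,*

$$\mathbb P\big(\|x-b\|-\|x-a\|\in T\big)\le \frac{K_m\,\ell}{\|a-b\|}.$$

*Proof.* Rotate so that $b-a=(\delta,0,\dots,0)$, where $\delta=\|a-b\|$. Since $m\ge3$, we can write $x=(s,y,y')\in\mathbb R\times\mathbb R^2\times\mathbb R^{m-3}$. Fix $y'$, and change variables from $(s,y)$ to $U=\|x-a\|^2$ and $V=\|x-b\|^2$ in two steps.

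- For fixed $s$, the variable $U$ is a constant plus the squared distance from $y$ to a fixed point of the plane. Integrating out the polar angle replaces $dy$ by $\pi\,dU$.
- We have $V=U-2\delta s+\|b\|^2-\|a\|^2$. For fixed $U$, this replaces $ds$ by $dV/(2\delta)$.

For $x\in B_R^m$ we have $0\le U\le4R^2$. Given $U$, the event confines $\sqrt V$ to a subinterval of $[0,2R]$ of length at most $\ell$, and hence confines $V$ to an interval of length at most $4R\ell$. The slice of the event at $y'$ thus has volume at most

$$\frac{\pi}{2\delta}\cdot4R^2\cdot4R\ell=\frac{8\pi R^3\ell}{\delta}.$$

Integrating over $y'\in B_R^{m-3}$ and dividing by $\omega_mR^m$ proves the lemma. □

Let $M_{ij}=\min\{L(\tau):\tau(i)=j\}$. The difference $M_{ij}-\|z_j-\mu_i\|$ does not depend on $z_j$. Conditioning on the other initial points and applying Lemma 3 gives, for $i\neq k$,

$$\mathbb P\big(0\le M_{kj}-M_{ij}\le7nr\big)\le\frac{7K_mnr}{\|\mu_i-\mu_k\|}. \tag{5}$$

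If the initialization is not good, take a minimizer $\sigma$ of $L$ and some $\tau\ne\sigma$ with $L(\tau)<L(\sigma)+7nr$. Choose $j$ such that $i=\sigma^{-1}(j)$ differs from $k=\tau^{-1}(j)$. Then $M_{ij}=L(\sigma)\le M_{kj}\le L(\tau)$, so the event in (5) occurs. Summing over $j$ and over $i\neq k$ gives

$$\mathbb P(\text{not good})\ \le\ 7K_mn^2r\sum_{i\ne k}\frac1{\|\mu_i-\mu_k\|}\ \le\ \frac{C_{m,n}\,r}{\delta_{\min}}. \tag{6}$$

If the $\mu_i$ are independent and uniform, they are almost surely distinct. Comparing volumes gives $\mathbb P(\|\mu_i-\mu_k\|<1/u)\le(uR)^{-m}$, so

$$\mathbb E\frac1{\|\mu_i-\mu_k\|}\le\int_0^\infty\min\{1,(uR)^{-m}\}\,du=\frac{m}{(m-1)R}\le\frac3{2R}.$$

Averaging the first inequality of (6) over the centers bounds the failure probability by $\frac{21}{2}K_mn^4r/R\le C_{m,n}r/R$. This proves Theorem 1. □

### A.2 Size of the Constant

This estimate is needed only for the numerical bound quoted in the introduction. Log-convexity of the Gamma function gives $\Gamma(u+\tfrac12)^2\le\Gamma(u)\Gamma(u+1)=u\,\Gamma(u)^2$. Since $\omega_m=\pi^{m/2}/\Gamma(\tfrac m2+1)$, taking $u=(m-1)/2$ yields

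$$\frac{\omega_{m-3}}{\omega_m}=\frac{m}{2\pi^{3/2}}\cdot\frac{\Gamma(m/2)}{\Gamma((m-1)/2)}\le\Big(\frac m{2\pi}\Big)^{3/2}.$$

Therefore $C_{m,n}\le 88\pi(2\pi)^{-3/2}m^{3/2}n^4\le18\,m^{3/2}n^4$.
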